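# The exact power envelope for testing a large covariance matrix from a non-Gaussian population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider observations $\Sigma_p^{1/2}\mathbf u$ whose dimension is proportional to the sample size, where the coordinates of $\mathbf u$ are i.i.d. with an unknown law. We find the largest asymptotic power that a test of $\Sigma_p=I_p$ can guarantee against a given population spectrum. Any number of population eigenvalues may differ from one, and the test may be any function of the data. The answer is explicit in the population eigenvalues and in the skewness, kurtosis and Fisher information of the coordinates. It is attained without knowledge of their law. The matching upper bound holds for smooth light-tailed densities and follows from an expansion of the likelihood ratio of the whole sample.

## 1. Introduction

Let $w_{ij}$, $i,j\ge1$, be independent copies of a real random variable $w$ with mean zero and variance one. Denote by $\mathbf u_1,\dots,\mathbf u_n$ the columns of $Z=(w_{ij})_{i\le p,\,j\le n}$, where $p/n\to y\in(0,\infty)$. We observe the matrix $X=(x_{ij})$ with columns
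$$\mathbf x_j=\Sigma_p^{1/2}\mathbf u_j ,\tag{1.1}$$
where $\Sigma_p$ has eigenvalues $a_1,\dots,a_p$ and the square root is the nonnegative one. The problem is to test $H_0:\Sigma_p=I_p$ against $H_1:\Sigma_p\ne I_p$.

The usual tests are linear spectral statistics (LSS) of $S_n=XX^T/n$, calibrated by the central limit theorem of Bai and Silverstein (2004). Wang, Silverstein and Yao (2013) computed the displacement of an LSS in the spiked model of Johnstone (2001), where only a fixed number of the $a_r$ differ from one. For the corrected likelihood ratio test of Bai et al. (2009), with $y<1$, they deduced the power
$$1-\Phi\Big(z_\alpha-\frac{\sum_r(a_r-1-\log a_r)}{\sqrt{-2\log(1-y)-2y}}\Big),\qquad z_\alpha=\Phi^{-1}(1-\alpha).\tag{1.2}$$
They left the general alternative $H_1$ open. The law of $w$ does not appear in (1.2), and one may also ask whether this is a feature of the testing problem or only of the test.

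The best possible power has mostly been studied for Gaussian data. Onatski, Moreira and Hallin (2013, 2014) found it for finitely many spikes, and Cai and Ma (2013) found the optimal rate in Frobenius norm. Dobriban (2017) optimized within the class of LSS. For non-Gaussian noise, Perry et al. (2018) showed that applying the score function to the entries helps to detect an additive spike. The optimal power for an additive spike of rank one is now known; see Choo, Han and Lee (2026a, 2026b) and the references there.

In additive models the entries are independent given the signal, which is not true of (1.1). For (1.1), Jung, Chung and Lee (2021, 2023) found the best entrywise transformation for principal component analysis with finitely many spikes. The optimal power was not determined, even for one spike and a known density.

In this paper we determine it for an arbitrary spectrum and an unknown law. Section 2 establishes an expansion of the likelihood ratio. Section 3 applies it to obtain the power envelope (Theorem 2) and constructs a test attaining it. The technical derivations are collected in the Appendix.

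## 2. Likelihood ratio of a general population with independent components

Put $H=\Sigma_p-I$, $\Gamma=\Sigma_p^{1/2}-I$ and $\gamma_r=\sqrt{a_r}-1$. Suppose that $w$ has a density $f$ with finite Fisher information, and write
$$\psi=-f'/f,\qquad \iota(x)=x,\qquad J=E\psi(w)^2-1 .$$
Inner products of functions are taken in $L^2$ of the law of $w$ or of its tensor powers. Integration by parts gives $\langle\varphi,\psi\rangle=E\varphi'(w)$. Hence $J=\|\psi-\iota\|^2$, which vanishes only for the normal law.

The effect of $\Sigma_p$ on pairs of coordinates is described by the kernels
$$K_r=\gamma_r(\psi\otimes\iota+\iota\otimes\psi)+\gamma_r^2\,\psi\otimes\psi .$$
Their inner products are
$$b_{rs}=\langle K_r,K_s\rangle=v(a_r)^Tv(a_s),\qquad v(a)=\big(a-1,\ \sqrt{2J}\,(a-\sqrt a),\ J(\sqrt a-1)^2\big)^T.\tag{2.1}$$
Let $b_*=\max_r b_{rr}=\max_{r,s}|b_{rs}|$ and
$$\tau_n^2=\sum_{k\ge2}\frac1{2ky^k}\sum_{r,s}b_{rs}^k=
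\begin{cases}-\frac12\sum_{r,s}\{\log(1-b_{rs}/y)+b_{rs}/y\},& b_*<y,\\ \infty,& b_*\ge y.\end{cases}\tag{2.2}$$
The inner sum equals $|\sum_r v(a_r)^{\otimes k}|^2\ge0$. It is at least $\|H\|_F^4$ for $k=2$, at least $b_*^k$ for even $k$, and at most $b_*^{k-2}\sum b_{rs}^2$. Therefore
$$\limsup\tau_n<\infty\iff \|H\|_F=O(1)\ \text{ and }\ \limsup b_*<y,\tag{2.3}$$
and in that case the series converges uniformly for large $n$.

The role of the LSS is played by the cycle statistics
$$\mathcal C_1(\varphi;X)=\frac1p\sum_{i,j}\varphi(x_{ij}),\qquad
\mathcal C_k(K^1,\dots,K^k;X)=\frac1{p^k}\sum\prod_{m=1}^kK^m(x_{i_mj_m},x_{i_{m+1}j_m}),\quad k\ge2 .$$
The last sum is over distinct $i_1,\dots,i_k$ and distinct $j_1,\dots,j_k$, with $i_{k+1}=i_1$. For the kernel $\iota\otimes\iota$ these are the signed cycles of Banerjee and Ma (2018).

The expansion requires the following regularity.

**(R)** The density $f$ is positive and smooth, every derivative of $\psi$ of order at least one is bounded, and $E\exp(|w|^c)<\infty$ for some $c>0$.

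Examples are the logistic and hyperbolic secant laws, and the sum of any bounded variable and an independent normal one. Under (R) define
$$g=(\operatorname{tr}\Gamma)(\iota\psi-1)+\tfrac12(\operatorname{tr}\Gamma^2)\frac{f''}f,\qquad s_n^2=\frac{\|g\|^2}y+\tau_n^2,$$
$$T=\mathcal C_1(g;X)+\sum_{k\ge2}\frac1{2k}\sum_{r=1}^p\mathcal C_k(K_r,\dots,K_r;X).\tag{2.4}$$

Let $Q$ be the law of $X$ under $H_0$, and $P_O$ its law when $\Sigma_p=O\operatorname{diag}(a_r)O^T$. Let $P$ be the average of $P_O$ over a Haar orthogonal matrix $O$.

**Theorem 1.** *Assume (R), $\operatorname{tr}H=O(1)$ and $\limsup\tau_n<\infty$, and suppose that the $a_r$ are bounded away from zero. Then, under $Q$,*
$$\log\frac{dP}{dQ}=T-\frac{s_n^2}2+o_P(1),$$
*and the Lévy distance between the law of $T$ and $N(0,s_n^2)$ tends to zero. In particular, $P$ and $Q$ are mutually contiguous.*

We use the second moment method of Janson (1995), in the Gaussian form given by Banerjee and Ma (2018). The main difficulty is that the likelihood ratio of one observation does not factor over its coordinates. When the rank of $H$ grows, it does not reduce to finitely many linear forms either. Yet the inner product of two such ratios is needed with an error $o(1/n)$ that can be multiplied by $n$ and exponentiated. Lemma 2.2 provides this. The three lemmas below are proved in the Appendix.

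The first lemma is the counterpart, for cycles, of the displacement formula of Wang, Silverstein and Yao. Let $e_1,\dots,e_p$ be the coordinate vectors and $e_0=p^{-1/2}\sum_{i\ge1}e_i$. Call $\Gamma$ *flat* if
$$\max_{0\le i\le p}|\Gamma e_i|\to0\qquad\text{and}\qquad\sum_i\Gamma_{ii}^2\to0.$$
Write $\varphi^\circ=\varphi-E\varphi(w)$.

**Lemma 2.1.** *Let the law of $w$ vary with $n$, with a bounded moment of some order greater than four. No density is assumed. Let $\Gamma$ be flat and $\|H\|_F+|\operatorname{tr}H|=O(1)$. For a fixed $\varphi$ with bounded second and third derivatives,*
$$\mathcal C_1(\varphi^\circ;X)=\mathcal C_1(\varphi^\circ;Z)+y^{-1}\{\operatorname{tr}\Gamma\,E[w\varphi'(w)]+\tfrac12\operatorname{tr}\Gamma^2\,E\varphi''(w)\}+o_P(1).\tag{2.5}$$
*Let $\varphi_m,\chi_m$ and their first two derivatives be bounded uniformly in $n$, and let $E\varphi_m(w)$ and $E\chi_m(w)$ be $o(n^{-1/2})$. For fixed $k\ge2$,*
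$$\mathcal C_k\big((\varphi_m\otimes\chi_m)_m;X\big)=\mathcal C_k\big((\varphi^\circ_m\otimes\chi^\circ_m)_m;Z\big)+y^{-k}\operatorname{tr}(M_1\cdots M_k)+o_P(1),\tag{2.6}$$
*where*
$$M_m=\big(E\varphi_m'\,E[w\chi_m]+E[w\varphi_m]\,E\chi_m'\big)\Gamma+E\varphi_m'\,E\chi_m'\,\Gamma^2.$$
*Any finite family of the statistics of $Z$ on the right-hand sides is asymptotically centred normal, with the covariance matrix that it has at finite $n$.*

The other two lemmas use the hypotheses of Theorem 1. We write $A\lesssim B$ for $|A|\le(\log n)^CB$. Put $\Theta=I-\Sigma_p^{-1/2}$. Both $\Gamma$ and $\Theta$ have bounded trace and bounded Frobenius norm.

Call $O$ *regular* if all entries of $\Gamma$ and $\Theta$ have modulus at most $(\log n)^2/p$. A Haar matrix is regular with probability tending to one. Indeed, for a unit vector $e$, the variable $e^T\Gamma e$ has the law of $\sum\gamma_r\xi_r^2/|\xi|^2$ with $\xi$ standard normal, and the same holds for $\Theta$. Bernstein's inequality and polarization give the claim.

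Let $O'$ be an independent copy of $O$, and mark the corresponding objects by a prime. Put $U=O^TO'$ and
$$g_i=\Gamma_{ii}(\iota\psi-1)+\tfrac12(\Gamma^2)_{ii}f''/f,\qquad
k_{il}=\Gamma_{il}(\psi\otimes\iota+\iota\otimes\psi)+(\Gamma^2)_{il}\,\psi\otimes\psi,$$
$$\mathcal B=\sum_{i,l}\langle k_{il},k'_{il}\rangle=\sum_{r,s}b_{rs}U_{rs}^2,\qquad
\mathcal D=\sum_i\{\langle g_i,g_i'\rangle-\tfrac12\langle k_{ii},k'_{ii}\rangle\}.$$

**Lemma 2.2.** *For each regular $O$ there is a function $F_O\ge0$ on $\mathbb R^p$, bounded above by the likelihood ratio of one observation, with $E_QF_O\ge1-n^{-20}$. There are functions $\mathcal E_1,\mathcal E_3\ge0$ of $(O,O')$ such that*
$$\|\mathcal E_k\|_{L^q}\lesssim(q/n)^{k/2}\quad\text{uniformly for }1\le q\le n,\tag{2.7}$$
*and, whenever $O,O'$ are regular and $\mathcal E_1\le1$,*
$$E_Q[F_OF_{O'}]\le1+\tfrac12\mathcal B+\mathcal D+\mathcal E_3 .\tag{2.8}$$

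**Lemma 2.3.** *There are $\eta>0$ and events $\mathcal G_O$, with $P_O(\mathcal G_O)\to1$ uniformly over regular $O$, such that*
$$G(O,O')=E_Q\Big[\mathbf 1_{\mathcal G_O\cap\mathcal G_{O'}}\prod_jF_O(\mathbf x_j)F_{O'}(\mathbf x_j)\Big]$$
*satisfies $E[G^{1+\eta};\,O,O'\text{ regular}]\le\exp(n^{4/5})$ for large $n$.*

We also use two known facts about the Haar matrix $U$. First, an $M\times M$ corner $R$ has density proportional to $\det(I-RR^T)^{(p-2M-1)/2}$ on $\{\|R\|<1\}$; see Meckes (2019). Consequently, for bounded $M$ and fixed $\theta<1$,
$$E\det(I-RR^T)^{-\theta p/2}=O(1).\tag{2.9}$$
Second, on each component of the orthogonal group, $\sqrt p\,U$ has Gaussian concentration with a universal constant (Meckes, 2019). It therefore satisfies the Hanson–Wright inequality (Adamczak, 2015). Thus there are universal constants $c_0,C$ such that a quadratic form $\mathcal Q(U)$ with coefficient matrix $\mathbf M$ obeys
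$$E\exp|p\,\mathcal Q(U)|\le C\exp(|\operatorname{tr}\mathbf M|+C\|\mathbf M\|_F^2)\qquad\text{if }\|\mathbf M\|\le c_0.\tag{2.10}$$

**Proof of Theorem 1.** By passing to subsequences, we may assume that $\operatorname{tr}\Gamma^m$ converges for every $m$. Then $s_n$ has a limit $s$. The proof has three parts.

*The Haar integral.* Fix $\varepsilon>0$, and let $R$ be the corner of $U$ indexed by the boundedly many $r$ with $|a_r-1|>\varepsilon$. The terms of $\mathcal B$ in this corner contribute, in modulus, at most
$$b_*\|R\|_F^2\le-b_*\log\det(I-RR^T).$$
The remaining coefficients $b_{rs}$ are $O(\varepsilon)$, and their sum and sum of squares are bounded. Choose $\eta>0$ with $(1+\eta)^2\limsup b_*<y$, and then choose $\varepsilon$ small. Hölder's inequality, (2.9) and (2.10) give
$$E\exp\{(1+\eta)n|\mathcal B|/2\}=O(1).\tag{2.11}$$

By the Weingarten formula (Collins and Śniady, 2006),
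$$E\prod_{l=1}^{2k}\sqrt p\,U_{r_ls_l}=\sum_{\pi,\pi'}\delta_\pi(r)\delta_{\pi'}(s)\{\mathbf 1_{\pi=\pi'}+O(1/p)\}.$$
Here $\pi,\pi'$ are pairings, $\delta_\pi(r)$ indicates that $r$ is constant on the pairs of $\pi$, and the $O(1/p)$ does not depend on $r,s$. Insert this in $E(p\mathcal B)^k$ and use (2.1). For each $(\pi,\pi')$ the index sums produce products of entries of the tensors $\sum_rv(a_r)^{\otimes m}$, $m\ge1$, all of which are bounded.

So every moment of $p\mathcal B$ is within $O(1/p)$ of the same moment of $\sum b_{rs}\xi_{rs}^2$, where the $\xi_{rs}$ are independent standard normals. Together with (2.11), this gives
$$Ee^{n\mathcal B/2}=\prod_{r,s}(1-b_{rs}/y)^{-1/2}+o(1).\tag{2.12}$$

Next let $B\in\{\Gamma,\Gamma^2\}$ and $B'\in\{\Gamma',\Gamma'^2\}$. The variables $B_{ii}-\operatorname{tr}B/p$ are exchangeable, sum to zero, and have variance $O(p^{-2})$. Their covariances are therefore $O(p^{-3})$. By independence, $p\sum_iB_{ii}B'_{ii}-\operatorname{tr}B\operatorname{tr}B'\to0$ in $L^2$. Hence
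$$n\mathcal D=\frac{\|g\|^2}y-\frac1{2y}\sum_{r,s}b_{rs}+o_P(1).\tag{2.13}$$

*The second moment.* Let $\mathcal O$ be the set of regular $O$ with $p\sum_i\{\Gamma_{ii}^2+(\Gamma^2)_{ii}^2\}\le C_1$. Its probability is at least $1-C/C_1-o(1)$, and $n\mathcal D$ is bounded on $\mathcal O^2$. Put
$$\hat L=E_O\Big[\mathbf 1_{\mathcal O}\mathbf 1_{\mathcal G_O}\prod_jF_O(\mathbf x_j)\Big]\le\frac{dP}{dQ}.$$
Then $E_Q\hat L\ge1-C/C_1-o(1)$ and $E_Q\hat L^2=E[G;\mathcal O^2]$.

By (2.7) and Markov's inequality, $n\mathcal E_3$ exceeds $t_q=(\log n)^Cq^{3/2}n^{-1/2}$ with probability at most $e^{-q}$. Let $q_0=n^{9/10}$ and
$$\mathcal A=\{\mathcal E_1\le1,\ n\mathcal E_3\le t_{q_0}\}.$$
The complement of $\mathcal A$ has probability at most $2e^{-q_0}$. By Lemma 2.3 and Hölder's inequality, it contributes $o(1)$ to $E_Q\hat L^2$.

Since $t_q/q\to0$ uniformly for $q\le q_0$, the variable $\exp(n\mathcal E_3\mathbf 1_{\mathcal A})$ tends to one in every $L^m$. On $\mathcal A\cap\mathcal O^2$, (2.8) gives $G\le\exp(n\mathcal B/2+n\mathcal D+n\mathcal E_3)$. Combining (2.11)–(2.13), we obtain $\limsup E_Q\hat L^2\le e^{s^2}$. Letting $C_1$ grow slowly with $n$, we have
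$$E_Q\hat L\to1,\qquad\limsup E_Q\hat L^2\le e^{s^2}.\tag{2.14}$$

*Identification of the likelihood ratio.* Let $\phi_1,\phi_2,\dots$ enumerate the functions $\cos tx$ and $\sin tx$ with $t$ rational. Let $\mathbf V_d$ be the covariance matrix of $\boldsymbol\phi(w)=(\phi_1(w),\dots,\phi_d(w))^T$, and define
$$\mathcal T_d\chi=\langle\boldsymbol\phi^\circ,\chi\rangle^T(\mathbf V_d+d^{-1}I)^{-1}\boldsymbol\phi^\circ.\tag{2.15}$$
As an operator on $L^2$, $0\le\mathcal T_d\le I$. The coefficient vector in (2.15) minimizes $\|c^T\boldsymbol\phi^\circ-\chi\|^2+|c|^2/d$, and the $\phi_m$ span a dense subspace. Hence $\mathcal T_d\chi\to\chi$ for every centred $\chi$.

Define $T^{(d)}$ from (2.4) by keeping the terms $k\le d$ and replacing $g,\psi,\iota$ by their images under $\mathcal T_d$. Under $Q$, cycle statistics of different lengths are uncorrelated. For symmetric kernels centred in each variable,
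$$E_Q[\mathcal C_k(K,\dots,K)\,\mathcal C_k(K',\dots,K')]=2k\,\frac{(p)_k(n)_k}{p^{2k}}\langle K,K'\rangle^k,\tag{2.16}$$
where $(p)_k$ is the falling factorial. It follows that $\lim_d\limsup_nE_Q(T-T^{(d)})^2=0$.

Under the Haar measure, the quantities defining flatness tend to zero in probability. This follows from regularity and from $E|\Gamma e_0|^2=\|\Gamma\|_F^2/p$. The shift in (2.5) is $\langle\varphi,g\rangle/y$, and the eigenvalues of $M_m$ are $\langle\varphi_m\otimes\chi_m,K_s\rangle$, $s\le p$. By Lemma 2.1, $T^{(d)}$ therefore tends in law to $N(0,\nu_d)$ under $Q$ and to $N(m_d,\nu_d)$ under $P$, where $m_d,\nu_d\to s^2$. In particular $T\Rightarrow N(0,s^2)$ under $Q$.

Let $Y=\min\{\exp(T^{(d)}-s^2/2),C_2\}$. By (2.14),
$$E_Q(\hat L-Y)^2\le e^{s^2}-2E_PY+E_QY^2+o(1).$$
Let $n$, $C_2$ and $d$ tend to infinity, in this order. Both expectations on the right tend to $e^{s^2}$. Hence $dP/dQ-\exp(T-s^2/2)\to0$ in $Q$-probability. Since $T$ is tight, we may take logarithms. Contiguity follows from Le Cam's first lemma (van der Vaart, 1998, Chapter 6). ∎

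## 3. An application to the test of $\Sigma_p=I_p$ when the law is unknown

Call a sequence of possibly randomized tests *valid* if its level is at most $\alpha+o(1)$, uniformly over every family of standardized laws with a bounded moment of some order greater than four. For a sequence of spectra $(a_1,\dots,a_p)$, let $\beta_n$ be the smallest power of the test over all $\Sigma_p$ with that spectrum. Put $\mu_k=Ew^k$ and $\varkappa=\mu_4-\mu_3^2-1$, and define
$$\sigma_n^2=\frac{\{\sum_r(a_r-1)\}^2}{y\varkappa}-\frac12\sum_{r,s=1}^p\Big\{\log\Big(1-\frac{b_{rs}}y\Big)+\frac{b_{rs}}y\Big\},\tag{3.1}$$
with $b_{rs}$ as in (2.1). We set $\sigma_n=\infty$ if $b_*\ge y$.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and any sequence of population spectra.*

*(i) There is a valid sequence of tests, not depending on the law of $w$, such that*
$$\beta_n\ge1-\Phi(z_\alpha-\sigma_n)-o(1)$$
*for every law with finite Fisher information and a finite moment of some order greater than four.*

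*(ii) Suppose that the law of $w$ satisfies (R) and that the $a_r$ are bounded away from zero. Then every valid sequence of tests has*
$$\beta_n\le1-\Phi(z_\alpha-\sigma_n)+o(1).$$
*The condition on the $a_r$ is not needed when $y\le1+J^2$, and in particular when $y\le1$.*

**Proof.** *The upper bound (ii).* It suffices to consider subsequences on which $\sigma_n$ has a finite limit. Theorem 1 then applies. If $y\le1+J^2$, the lower bound on the $a_r$ follows from (2.3), because $|v(0)|^2=1+J^2$. We may also assume that $\tau_n$, $\operatorname{tr}\Gamma$ and $\operatorname{tr}\Gamma^2$ converge.

Let $c$ be a bounded function orthogonal to $1,\iota,\iota^2$. Let $Q^c$ be the null law whose entries have the standardized density $f(1+c/p)$. A valid test has level at most $\alpha+o(1)$ under $Q^c$. Moreover, under $Q$,
$$\log\frac{dQ^c}{dQ}=\mathcal C_1(c;X)-\frac{\|c\|^2}{2y}+o_P(1).$$
By Lemma 2.1 and approximation in $L^2$, the pair $(T,\mathcal C_1(c;X))$ is asymptotically normal. Theorem 1 and Le Cam's third lemma show that, under $Q^c$, the variable $\log(dP/dQ^c)$ is asymptotically $N(-s_c^2/2,s_c^2)$, where
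$$s_c^2=\lim\{\|g-c\|^2/y+\tau_n^2\}.$$
Since $\beta_n$ is at most the power against $P$, the Neyman–Pearson lemma gives $\limsup\beta_n\le1-\Phi(z_\alpha-s_c)$.

The functions $c$ are dense in $\{1,\iota,\iota^2\}^\perp$. Integration by parts gives
$$\langle g,1\rangle=\langle g,\iota\rangle=0,\qquad\langle g,\iota^2\rangle=2\operatorname{tr}\Gamma+\operatorname{tr}\Gamma^2=\operatorname{tr}H.$$
The projection of $g$ on the span of $1,\iota,\iota^2$ is therefore $(\operatorname{tr}H)(\iota^2-\mu_3\iota-1)/\varkappa$. Its squared norm is $(\operatorname{tr}H)^2/\varkappa$. Thus $\inf_cs_c=\lim\sigma_n$, which proves (ii).

*Preliminary tests for (i).* Let $\Pi$ be an orthogonal projection on the space of $p\times p$ matrices. Let $\hat U_\Pi$ be the average, over $j\ne j'$, of
$$\big\langle\Pi(\mathbf x_j\mathbf x_j^T-I),\ \Pi(\mathbf x_{j'}\mathbf x_{j'}^T-I)\big\rangle.$$
For $\Pi=\mathrm{Id}$ this is the statistic of Cai and Ma (2013). Its mean is $\|\Pi H\|_F^2$. The covariance operator of $\mathbf x_1\mathbf x_1^T$ is at most $C\,\Sigma_p\otimes\Sigma_p$, where $C$ depends only on $\mu_4$. Hoeffding's variance formula gives
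$$\operatorname{Var}\hat U_\Pi\le\frac Cn\|\Sigma_p\|^2\|\Pi H\|_F^2+\frac C{n^2}\min\{(\operatorname{tr}\Sigma_p^2)^2,\ \|\Sigma_p\|^4\operatorname{rank}\Pi\}.\tag{3.2}$$

The test depends on an integer $d=d_n\le\log n$, which will tend to infinity slowly. Two cases are immediate.

- If the given spectrum has $\|H\|_F>d$, reject when $\hat U_{\mathrm{Id}}>\|H\|_F^2/2$.
- If $\|H\|_F\le d<|\operatorname{tr}H|$, reject when $|\operatorname{tr}S_n-p|>|\operatorname{tr}H|/2$.

In both cases the two error probabilities tend to zero by Chebyshev's inequality, using (3.2) and $\operatorname{Var}\operatorname{tr}S_n\le C\operatorname{tr}\Sigma_p^2/n$.

It remains to treat $\|H\|_F,|\operatorname{tr}H|\le d$. For the moment fix $d$, and consider laws with $E|w|^{4+1/d}\le d$. Take the $p+2$ projections $B\mapsto Be_ie_i^T$, $0\le i\le p$, and $B\mapsto\operatorname{diag}B$. Each has rank $p$. Reject if, for one of them, $\hat U_\Pi$ exceeds $n^{-1/8}$ on both halves of the sample.

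By (3.2), this has null probability $O(p\,n^{-3/2})$. Its probability tends to one if some $\|\Pi H\|_F^2\ge2n^{-1/8}$. Otherwise $\Gamma$ is flat, because $|\Gamma e|\le|He|$ and $H_{ii}=2\Gamma_{ii}+|\Gamma e_i|^2$.

*The main test.* Define
$$\psi_d=E[\boldsymbol\phi'(w)]^T(\mathbf V_d+d^{-1}I)^{-1}\boldsymbol\phi^\circ,\qquad\iota_d=\mathcal T_d\iota,\qquad g_d=\frac{\operatorname{tr}H}{\varkappa+1/d}(\iota^2-\mu_3\iota-1).$$
These make sense for every law, and $\psi_d=\mathcal T_d\psi$ when $J<\infty$. Estimating a score in this way goes back to Cox (1985).

Estimate $E\boldsymbol\phi$, $E\boldsymbol\phi'$, $E[w\boldsymbol\phi]$, $\mathbf V_d$, $\mu_3$ and $\mu_4$ by empirical averages over the entries of the first $\lceil\sqrt n\rceil$ columns. These estimates are consistent, since $E\sum_i|(\Gamma\mathbf u_1)_i|^4=O(1)$. The error in $E\boldsymbol\phi$ is $O_P(n^{-3/4})$, because $\sum_i\phi_m^\circ(x_{i1})$ has mean $O(1)$ and variance $O(p)$; see Section A.1.

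On the remaining columns, form $\hat T$ from (2.4), keeping $k\le d$ and using the estimated $g_d,\psi_d,\iota_d$. This is a finite linear combination of the statistics in Lemma 2.1, with consistently estimated bounded coefficients. Apply that lemma conditionally on the first columns. Under $H_0$, $\hat T$ is asymptotically $N(0,\nu)$. Under a flat alternative with the given spectrum, it is asymptotically $N(m,\nu)$. Here $m$ is given by (2.5)–(2.6), and (2.16) provides a consistent plug-in estimate $\hat\nu$.

Draw an independent standard normal $\xi$, and also reject if
$$\hat T+d^{-1/2}\xi>z_\alpha(\hat\nu+1/d)^{1/2}.$$
The combined test has level $\alpha+o(1)$, and its power is at least
$$1-\Phi\big(z_\alpha-m(\nu+1/d)^{-1/2}\big)-o(1).\tag{3.3}$$
These statements hold along arbitrary sequences of laws and matrices satisfying the bounds attached to $d$. They are therefore uniform, and they persist for some $d_n\to\infty$ that does not depend on the law. The resulting sequence of tests is valid.

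*Evaluation of the power.* Fix a law as in (i), and put $\mathbf K_k=\sum_rK_r^{\otimes k}$. Then
$$m=\frac{(\operatorname{tr}H)^2}{y(\varkappa+1/d)}+\sum_{k=2}^d\frac{\langle\mathbf K_k,\mathcal T_d^{\otimes2k}\mathbf K_k\rangle}{2ky^k},\qquad
\nu=\frac{\varkappa(\operatorname{tr}H)^2}{y(\varkappa+1/d)^2}+\sum_{k=2}^d\frac{\|\mathcal T_d^{\otimes2k}\mathbf K_k\|^2}{2ky^k}.$$
Since $0\le\mathcal T_d\le I$, we have $\nu\le m$, and so $m(\nu+1/d)^{-1/2}\ge\sqrt m-d^{-1/2}$. We argue along subsequences.

If $\|H\|_F$ is bounded, the $k$-th term of $m$ differs by $o(1)$ from the $k$-th term of (2.2), for each fixed $k$. When $\lim b_*<y$, uniform convergence of (2.2) gives $m\ge(1-o(1))\sigma_n^2-o(1)$. When $\lim b_*\ge y$, the even terms force $m\to\infty$.

If $\|H\|_F\to\infty$, then $\|\Gamma\|_F\to\infty$. The number
$$\langle\mathcal T_d^{\otimes2}K_r,\iota\otimes\iota\rangle=(2+o(1))\gamma_r+(1+o(1))\gamma_r^2$$
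has modulus at least $|\gamma_r|/2$. Hence $\|\mathcal T_d^{\otimes4}\mathbf K_2\|\ge\|\Gamma\|_F^2/4$, and again $m\to\infty$. In every case (3.3) gives (i). ∎

The test is designed to prove attainability. It uses cycles of slowly growing length, and we make no claim about its performance at moderate sample sizes. We now compare (3.1) with earlier formulas.

*Gaussian data.* Here $J=0$ and $\varkappa=2$, so
$$\sigma_n^2=-\tfrac12\sum_{r,s}\log\{1-(a_r-1)(a_s-1)/y\}.$$
For finitely many spikes above one, this is the envelope of Onatski, Moreira and Hallin (2014).

*The corrected likelihood ratio test.* Let $y<1$ and $\sigma_n<\infty$. Keeping only the first coordinate of $v(a)$ and applying the Cauchy–Schwarz inequality, we get
$$\sigma_n^2\ge\sum_{k\ge2}\frac{(\operatorname{tr}H^k)^2}{2ky^k}\ge\frac{\{\sum_r(a_r-1-\log a_r)\}^2}{-2\log(1-y)-2y}.$$
The right-hand side is the square of the quantity in (1.2). The first inequality is strict whenever $w$ is not normal and $\Sigma_p\ne I_p$. So the absence of the law of $w$ from (1.2) is a feature of that test.

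*Many small departures.* If $\|H\|\to0$, $\operatorname{tr}H\to0$ and $\|H\|_F\to\rho$, then
$$\sigma_n\to\Big(1+\frac J2\Big)\frac{\rho^2}{2y}.$$
The value for the Frobenius test of Cai and Ma (2013) with Gaussian data is $\rho^2/(2y)$. The factor $1+J/2$ can be arbitrarily large under (R).

*One spike.* For a single spike $a>1$, the matrix $\Delta(a)$ of Section A.3 has $\operatorname{tr}\Delta(a)^2=b_*$. Its largest eigenvalue is the effective spike in Theorem 3.3 of Jung, Chung and Lee (2021). Its other eigenvalue is nonzero when $J>0$, and it also contributes to the power.

## Appendix A. Additional proofs of Lemmas 2.1–2.3

### A.1. Proof of Lemma 2.1

*Asymptotic normality.* By truncation and uniform integrability, we may take the function in $\mathcal C_1$ to be bounded. A mixed moment is then a sum over families of cycles and single edges in the complete bipartite graph. A term vanishes unless each of its edges is used at least twice.

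The normalization assigns $p^{-1/2}$ to each use of an edge by a cycle, and $p^{-1}$ to each use by $\mathcal C_1$. The union of the cycles has at most as many vertices as edges, with equality only for a disjoint union of cycles. Every other edge adds at most two vertices. So the only terms that survive in the limit consist of disjoint pairs of identical cycles or identical edges. They give Wick's formula.

*Formula (2.5).* Write one observation as $\mathbf x=\mathbf u+\boldsymbol\eta$, with $\boldsymbol\eta=\Gamma\mathbf u$, and let $\rho_i=|\Gamma e_i|$. Then $\|\eta_i\|_4\le C\rho_i$, $\sum\rho_i^2=O(1)$ and $\max\rho_i\to0$. Taylor's formula gives
$$E\varphi^\circ(x_i)=\Gamma_{ii}E[w\varphi']+\tfrac12\rho_i^2E\varphi''+O(\Gamma_{ii}^2+\rho_i^3).\tag{A.1}$$
Also, $\sum_i\{\varphi(x_i)-\varphi(u_i)\}=\varphi'(\mathbf u)^T\Gamma\mathbf u+O(|\boldsymbol\eta|^2)$ has $L^2$ norm $O(1+\sqrt p\,|\Gamma e_0|)=o(\sqrt p)$. Summing over the independent columns proves (2.5).

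*Formula (2.6).* Drop the index $m$. Let $A(\mathbf x)$ be the off-diagonal part of $\varphi(\mathbf x)\chi(\mathbf x)^T$, and $A^\circ$ that of $\varphi^\circ(\mathbf u)\chi^\circ(\mathbf u)^T$. Write
$$A(\mathbf x)=A^\circ+\bar A+N,\qquad\bar A=EA(\mathbf x).$$
We first show that
$$\|\bar A-M\|_F\to0.\tag{A.2}$$
By (A.1), the vectors $E\varphi(\mathbf x)$ and $E\chi(\mathbf x)$ tend to zero in norm, so only covariances matter. Let $D_l$ be the identity minus the expectation over $u_l$. The martingale decomposition gives
$$|\operatorname{Cov}(Y,Y')|\le\sum_l\|D_lY\|_2\|D_lY'\|_2.$$
For $R_i=\varphi(x_i)-\varphi(u_i)-\varphi'(u_i)\eta_i$ we have
$$\|D_l\varphi(x_i)\|_2\le C(|\Gamma_{il}|+\delta_{il}),\qquad\|D_lR_i\|_2\le C\rho_i(|\Gamma_{il}|+\delta_{il}),$$
and likewise for $\chi$. Dropping the remainders therefore changes the covariance at $(i,i')$, $i\ne i'$, by
$$o(1)\Big\{|\Gamma_{ii'}|+\sum_l|\Gamma_{il}\Gamma_{i'l}|\Big\}.$$
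This is $o(1)$ in Frobenius norm. A direct calculation gives
$$\operatorname{Cov}\{\varphi(u_i)+\varphi'(u_i)\eta_i,\ \chi(u_{i'})+\chi'(u_{i'})\eta_{i'}\}=M_{ii'}+O(|\Gamma_{ii'}|\max_l\rho_l).$$
The diagonal of $M$ is $o(1)$ in Frobenius norm by flatness. This proves (A.2).

The vectors $\varphi(\mathbf x)-\varphi^\circ(\mathbf u)$ and $\chi(\mathbf x)-\chi^\circ(\mathbf u)$ have Euclidean norms bounded in $L^4$. So do $B\chi^\circ(\mathbf u)$ and $B^T\varphi^\circ(\mathbf u)$ when $\|B\|_F=1$. The covariance operator of $N$ consequently has trace $O(p)$ and operator norm $O(1)$. Its Frobenius norm is thus $O(\sqrt p)$.

For a random matrix $B$, let $\mathcal M(B)$ be the $p^2\times p^2$ matrix with entry $|EB_{il}B_{i'l'}|$ in row $(i,i')$ and column $(l,l')$. Then
$$\|\mathcal M(\bar A)\|_F=O(1),\qquad\|\mathcal M(N)\|_F=O(\sqrt p),\qquad\|\mathcal M(A^\circ)\|_F=O(p).$$
The entries of $\mathcal M(A^\circ)$ are at most $C(\delta_{ii'}\delta_{ll'}+\delta_{il'}\delta_{i'l})$. Hence $\mathcal M(\bar A)\mathcal M(A^\circ)$ has Frobenius norm $O(\sqrt p)$ and trace $O(1)$.

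Expand $\mathcal C_k$ into $3^k$ terms. Consider a term with factors $B_1,\dots,B_k$, of which $t<k$ are of type $\bar A$. Its summands are orthogonal unless their centred factors occupy the same set of columns. Its second moment is therefore at most
$$Cp^{t-k}\operatorname{tr}\{\mathcal M(B_1)\cdots\mathcal M(B_k)\}.$$
This is $O(p^{-1/2})$ if some factor is of type $N$, or if a factor $\bar A$ is followed cyclically by a factor $A^\circ$.

Two terms remain. The one containing only $A^\circ$ is the statistic of $Z$. The one containing only $\bar A$ is $y^{-k}+o(1)$ times the trace of $\bar A_1\cdots\bar A_k$, restricted to distinct indices. Let $\varrho_i$ be the largest norm of an $i$-th row or column of these matrices. Since their diagonals vanish, removing the restriction costs $O(\sum\varrho_i^4)=o(1)$. Now (A.2) gives (2.6). ∎

### A.2. Proof of Lemma 2.2

*Graph sums.* Let $\omega_1,\dots,\omega_p$ be i.i.d. Take a fixed finite multigraph with red and blue edges. Loops are allowed and count twice in the degrees $d_v$. Attach to each edge a symmetric matrix $B^e$ with entries $\lesssim1/p$. Attach to each vertex a function $c_v$ with $\|c_v(\omega_1)\|_m\le(Cm)^C$ for all $m$. The associated *graph sum* is
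$$Y=\sum_{(i_v)}\prod_{e=uv}B^e_{i_ui_v}\prod_vc_v(\omega_{i_v}),$$
where the sum runs over any deterministic set of index assignments.

Some vertices, the *roots*, may have their index fixed. We require every other vertex to have degree at least two, or to have degree one and a centred function. For an even integer $m\lesssim1$, we claim that
$$\|Y\|_m\lesssim n^{-\kappa/2},\qquad\kappa=\sum_{\text{roots}}d_v+\sum_{\text{other }v}(d_v-2+\mathbf 1\{c_v\text{ centred}\}).\tag{A.3}$$

Suppose next that there are no roots. Conjugate all red matrices by one uniform diagonal sign matrix, and all blue matrices by an independent one. Call a vertex *odd* if its red degree or its blue degree is odd. We claim that, for $1\le q\le n$,
$$\big\|\,\|Y\|_{L^m(\omega)}\big\|_{L^q(\text{signs})}\lesssim(q/n)^{\kappa'/2},\qquad\kappa'=\sum_v(d_v-2+\mathbf 1\{v\text{ odd}\}).\tag{A.4}$$

To prove (A.3), expand $EY^m$ and partition the vertices of the $m$ copies into classes of equal index. The number of partitions and, by Hölder's inequality, the expected product of the vertex functions are at most $(Cm)^{Cm}$. Assign a factor $p^{-1/2}$ to each half-edge. A class of total degree $d$ then contributes $p^{-d/2}$ if it contains a root, and $p^{1-d/2}$ otherwise.

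A class consisting of a single centred vertex makes the expectation vanish. A non-root vertex contributes at most $d_v-1$ to $\kappa$. So, for a class of two or more such vertices, $d-2$ is at least their total contribution. This proves (A.3).

For (A.4), round $q$ up to a multiple of $m$, at the cost of a logarithmic factor. Expand $(E_\omega Y^m)^{q/m}$ and form the classes separately in each of the $q/m$ factors. The partitions and the vertex functions cost at most $(Cm)^{Cq}$.

Call a class odd if its total red or blue degree is odd. The expectation over signs vanishes unless each odd class shares its index with another odd class. If there are $N\le Cq$ odd classes, they then use at most $N/2$ indices, and there are at most $(CNp)^{N/2}$ such assignments. Compared with $p^N$, this gains $C(q/n)^{1/2}$ for each odd class. Since $1/n\le q/n\le1$, the previous comparison of exponents gives (A.4).

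*Truncation.* The log-likelihood ratio of one observation is
$$h(\mathbf x)=\log\det(I-\Theta)+\sum_i\{\log f(x_i-(\Theta\mathbf x)_i)-\log f(x_i)\}.$$
At $\mathbf x=\mathbf u+\Gamma\mathbf u$, it equals $\psi(\mathbf u)^T\Gamma\mathbf u+O(1+|\Gamma\mathbf u|^2)$. By (A.3) there is $\Lambda=(\log n)^C\ge(\log n)^2$ such that $P_O(h>\Lambda)\le n^{-20}$.

Choose a smooth positive function $\mathsf e$, with $\mathsf e(t)=e^t$ for $t\le\Lambda$, such that
$$\mathsf e(t)\le\min(e^t,e^{\Lambda+1}),\qquad|\mathsf e^{(j)}|\le C_j\mathsf e.$$
Set $F_O=\mathsf e(h)$. This function has the first two properties in the lemma.

From now on, $\mathbf x$ has i.i.d. coordinates with density $f$. Call an event *negligible* if its probability is at most $e^{-3\Lambda}$. Take an even $m\ge4\Lambda$ with $m\lesssim1$. By Markov's inequality, polynomially many graph sums satisfy $|Y|\le e\|Y\|_m$ simultaneously, outside a negligible event.

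Replace $h$ by its Taylor expansion
$$\tilde h(\mathbf x)=\log\det(I-\Theta)+\sum_{d=1}^{12}\sum_ic_d(x_i)(\Theta\mathbf x)_i^d.\tag{A.5}$$
Here $c_1=\psi$, $c_2=-\psi'/2$, and $c_d$ is bounded for $d\ge2$. Each sum over $i$ is a graph sum on a star, whose leaves carry the centred function $\iota$.

Outside a negligible event, $(\Theta\mathbf x)_i\lesssim n^{-1/2}$ for all $i$, and so $|h-\tilde h|\le n^{-5}$. There $F=\mathsf e(\tilde h)$ equals $(1+O(n^{-5}))F_O$. Both functions are everywhere at most $e^{\Lambda+1}$. It therefore suffices to prove (2.8) for $F$ and its counterpart $F'$.

*Interpolation.* Obtain $\mathbf x^t$ by keeping each coordinate of $\mathbf x$ with probability $t$ and resampling it otherwise. In terms of the Hoeffding components $F_S$, $S\subset\{1,\dots,p\}$,
$$\Psi(t)=E[F(\mathbf x)F'(\mathbf x^t)]=\sum_St^{|S|}\langle F_S,F'_S\rangle.$$
Let $\mathbf x^+,\mathbf x^-$ be two further independent copies of $\mathbf x$. Let $\nabla_iF$ be the difference between the values of $F$ with its $i$-th argument set to $x_i^+$ and to $x_i^-$. Then
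$$\Psi^{(k)}(t)=2^{-k}\,E\sum_{i_1,\dots,i_k\text{ distinct}}\nabla_{i_1}\!\cdots\nabla_{i_k}F(\mathbf x)\ \nabla_{i_1}\!\cdots\nabla_{i_k}F'(\mathbf x^t).\tag{A.6}$$
We bound this for $k=1$ and $k=3$, taking $\omega_i=(x_i,x_i^t,x_i^+,x_i^-)$.

Substituting the coordinates $i_1,\dots,i_k$ changes a vertex function $c(x_i)$ in (A.5) into
$$c(x_i)+\sum_{l=1}^k\delta_{ii_l}\{c(x_{i_l}^\pm)-c(x_{i_l})\}.$$
The increment $\delta$ of $\tilde h$ is thus a finite sum of graph sums rooted at $i_1,\dots,i_k$. In each of them some root has positive degree. By (A.3), $\delta\lesssim n^{-1/2}$ outside a negligible event, and there
$$\mathsf e(\tilde h+\delta)=\sum_{j\le10}\mathsf e^{(j)}(\tilde h)\,\delta^j/j!+O(n^{-5}F).$$

Each $\delta^j$ is again a finite sum of rooted graph sums. The differences $\nabla_{i_l}$ annihilate every term in which some root has degree zero. The factors $\mathsf e^{(j)}(\tilde h)$ are $O(F)$ and do not depend on the roots.

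Colour the edges of $F$ red and those of $F'$ blue, and sum over the roots. We obtain finitely many graph sums $Y$, each having $k$ vertices that meet both colours. Such a vertex contributes at least one to $\kappa'$, because it is odd if its degree is two. No vertex contributes negatively, so $\kappa'\ge k$.

On the negligible event, the sum in (A.6) is at most $Cp^3e^{2\Lambda}$. Altogether,
$$|\Psi^{(k)}(t)|\le\epsilon_k(t)\{1+\Psi(t)\},\qquad\epsilon_k(t)=C\sum_Y\|Y\|_m+Cn^{-2}.$$
Haar measure and regularity are both preserved when $O$ is multiplied on the left by a sign matrix. Set $\epsilon_k=0$ unless $O$ and $O'$ are regular. By (A.4) and Minkowski's inequality, $\int_0^1\epsilon_k$ satisfies (2.7).

Put $\mathcal E_1=\int_0^1\epsilon_1$. We have $\Psi(0)=1+O(n^{-5})$. When $\mathcal E_1\le1$, Gronwall's inequality bounds $\Psi$ on $[0,1]$, and hence
$$\Psi(1)=1+\sum_{|S|=1,2}\langle F_S,F_S'\rangle+O\Big(\int_0^1\epsilon_3\Big).\tag{A.7}$$

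*The components of orders one and two.* Let $|S|\le2$. Under $P_O$ we have $\mathbf x_S=(I+\Gamma_{SS})\mathbf u_S+\boldsymbol\eta$, where $\boldsymbol\eta=\Gamma_{SS^c}\mathbf u_{S^c}$ is independent of $\mathbf u_S$. Thus
$$E[e^h\mid\mathbf x_S]=\det(I+\Gamma_{SS})^{-1}E_{\boldsymbol\eta}\prod_{i\in S}\frac{f\big([(I+\Gamma_{SS})^{-1}(\mathbf x_S-\boldsymbol\eta)]_i\big)}{f(x_i)}.\tag{A.8}$$
Restrict to a region $|\mathbf x_S|\lesssim1$ whose complement is negligible. The integrand is at most $\exp(C+C|\mathbf x_S|^2)$. By (A.3), we may therefore also restrict to $|\boldsymbol\eta|\lesssim n^{-1/2}$. Taylor expansion to degree ten in $\Gamma_{SS}$ and $\boldsymbol\eta$ then has error $O(n^{-5})$.

In particular, (A.8) is bounded on the region. Since $0\le F_O\le e^h$ and $E(e^h-F_O)\le n^{-20}$, the same expansion holds there for $E[F\mid\mathbf x_S]$, with error $O(n^{-5})$ in $L^2$. It extends to the complement because $F\le e^{\Lambda+1}$ and the Taylor coefficients have polynomial growth.

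The moments of $\boldsymbol\eta$ are polynomials in the sums $\sum_{l\notin S}\prod_{i\in S}\Gamma_{il}^{d_i}$, with $\sum d_i\ge2$. The expansion therefore consists of deterministic graph sums rooted in $S$, multiplied by fixed functions of $\mathbf x_S$. A term in which a root $i$ has degree zero does not depend on $x_i$, so it is absent from $F_S$. Reading off the lowest degrees in (A.8), we find, up to $O(n^{-5})$ in $L^2$,
$$F_{\{i\}}=g_i+(\text{terms with root degree}\ge3),$$
$$F_{\{i,l\}}=k_{il}+(\text{terms with positive root degrees whose sum is}\ge3).$$

By (A.3), the additional terms of the first kind contribute $\lesssim n^{-3/2}$ to (A.7). Those of the second kind give graph sums with two vertices meeting both colours, one of which has degree at least three. A vertex of degree at least three contributes at least two to $\kappa'$, so $\kappa'\ge3$. The main terms give
$$\sum_i\langle g_i,g'_i\rangle+\sum_{i<l}\langle k_{il},k'_{il}\rangle=\tfrac12\mathcal B+\mathcal D.$$
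Let $\mathcal E_3$ be the sum of all the error bounds. By (A.4), it satisfies (2.7). ∎

### A.3. Proof of Lemma 2.3

We compare with a Gaussian model of dimension $2p$, and we condition on an empirical covariance. Perry et al. (2018) used such a conditioning for one Gaussian spike. Here the matrices involved do not commute, and we need the following inequality.

**Lemma A.1.** *Let $\Omega=I+\Delta$ be positive definite on $\mathbb R^2\otimes\mathbb R^M$. Assume that $\operatorname{tr}\{(\Delta(I_2\otimes S))^2\}\le b\|S\|_F^2$ for all symmetric $S$. Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $I_2\otimes R$, where the singular values of $R$ lie in $(0,1)$. For symmetric $A$, put*
$$\lambda_A(z)=\tfrac12\{z^TAz-\operatorname{tr}A\Omega+\operatorname{tr}\Delta-\log\det\Omega\}.$$
*There are symmetric $A,A'$, of Frobenius norm at most $C$, such that*
$$E\exp\{\lambda_A(\xi)+\lambda_{A'}(\xi')\}\le\det(I-RR^T)^{-b/2}.$$
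*The expectation remains finite if $A,A'$ are multiplied by $1+c$. The constants $c,C>0$ depend only on bounds for $\|\Delta\|_F$ and $\|\Omega^{-1}\|$.*

**Proof.** The hypothesis is invariant under rotations of $\mathbb R^M$. Rotate $\xi$ and $\xi'$ separately, so that their cross-covariance is a positive diagonal matrix $D=\operatorname{diag}(d_i)$. Each is then $D^{1/2}\xi_0$ plus independent noise, with a common $\xi_0$. Condition on $\xi_0$ and apply the Cauchy–Schwarz inequality. This reduces the claim to the case where the cross-covariance is $D$, both factors have the same $\Omega$, and $A'=A$.

In that case the logarithm of the expectation is
$$\mathcal J(A,D)=-\tfrac12\sum_\pm\log\det\{I-(I\pm D)A\}-\operatorname{tr}A\Omega+\operatorname{tr}\Delta-\log\det\Omega.$$
Put $W=D(I-D^2)^{-1}=\operatorname{diag}(W_i)$, $B=W^{1/2}\Omega W^{1/2}$ and
$$\Xi=W^{-1/2}\{(B^2+\tfrac14I)^{1/2}-\tfrac12I\}W^{-1/2}.$$
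Functional calculus in $B$ gives
$$0<\Xi<\Omega,\qquad(\Omega-\Xi)W(\Omega+\Xi)=\Xi,\qquad(\Omega-\Xi)W\Xi\ge0.\tag{A.9}$$
By the middle identity, $A=(I\pm D)^{-1}-(\Omega\pm\Xi)^{-1}$ does not depend on the sign. This $A$ is a stationary point of $\mathcal J(\cdot,D)$. With $Y=\Xi-D$,
$$(I\pm D)A(\Omega\pm\Xi)=\Delta\pm Y,\qquad\{I-(I\pm D)A\}^{-1}=I+(\Omega\pm\Xi)A.\tag{A.10}$$

Multiply the first identity by $A$, take traces, and add over the two signs. This gives $2\operatorname{tr}A\Delta\ge\|A\|_F^2/\|\Omega^{-1}\|$, so $\|A\|_F\le C$. The second identity then shows that the eigenvalues of $(I\pm D)A$ stay below one by a fixed margin. This proves the assertion about $1+c$.

Now replace $D$ by $tD$, $0<t\le1$, and let $A$ vary accordingly. At any $t$, keep the notation above for the current matrices. Stationarity, (A.9) and (A.10) give
$$t\frac{d\mathcal J}{dt}=\operatorname{tr}(DA\Xi A)=\sum_{i,l}W_iW_l(\Delta_{il}^2-Y_{il}^2).\tag{A.11}$$
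From (A.10), $A\Xi=(I-D^2)^{-1}(Y-D\Delta)$. The diagonal entries of $A(\Omega-\Xi)W\Xi A$ are nonnegative, so for every $i$,
$$\sum_lW_l(\Delta_{il}-Y_{il})(Y_{il}-d_i\Delta_{il})\ge0.$$
Multiply this by $2d_iW_i/(1-d_i)$, sum over $i$, add to (A.11), and symmetrize in $(i,l)$. With $d=d_i$, $d'=d_l$ and $x=\Delta_{il}-Y_{il}$, the coefficient of $W_iW_l$ becomes
$$(2+d+d')\Delta_{il}\,x-\frac{1-dd'}{(1-d)(1-d')}x^2\le\frac{(2+d+d')^2(1-d)(1-d')}{4(1-dd')}\Delta_{il}^2.$$
Let $\pi=(1-d^2)(1-d'^2)$ and $\delta=(d-d')^2$. The last fraction equals
$$\frac{\pi+\delta(1-d)(1-d')/4}{\sqrt{\pi+\delta}}\le\frac{\pi(1+\delta/4)}{\sqrt{\pi(1+\delta)}}\le\sqrt\pi.$$
Therefore $t\,d\mathcal J/dt\le\operatorname{tr}\{(\Delta D(I-D^2)^{-1/2})^2\}$.

By hypothesis, this is at most $b\sum_rt^2\rho_r^2/(1-t^2\rho_r^2)$, where the $\rho_r$ are the singular values of $R$. As $t\to0$, we have $A\to I-\Omega^{-1}$ and $\mathcal J\to0$. Integration over $t$ completes the proof. ∎

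*The Gaussian model.* Write $\psi=\iota+\sqrt J\zeta$, so that $1,\iota,\zeta$ are orthonormal. If $J=0$, take $\zeta=(\iota^2-1)/\sqrt2$. In both cases $E\zeta'(w)=\sqrt J$. Put
$$\Omega(a)=I+\Delta(a)=\mathsf T(a)\mathsf T(a)^T,\qquad\mathsf T(a)=\begin{pmatrix}\sqrt a&0\\ \sqrt J(\sqrt a-1)&1\end{pmatrix}.$$
Then $\operatorname{tr}\Delta(a_r)\Delta(a_s)=b_{rs}$.

Let $o_r$ be the columns of $O$, and let $\lambda^O$ be the log-likelihood ratio of $N(0,\sum_r\Omega(a_r)\otimes o_ro_r^T)$ to $N(0,I_{2p})$. At $\mathbf z=(\mathbf x,\zeta(\mathbf x))$,
$$\lambda^O(\mathbf z)=\log\det(I-\Theta)+\psi(\mathbf x)^T\Theta\mathbf x-\tfrac12(1+J)|\Theta\mathbf x|^2.$$
Since $E\psi'(w)=1+J$, (A.3) and (A.5) give $h(\mathbf x)-\lambda^O(\mathbf z)\lesssim n^{-1/2}$ outside a negligible event.

*The conditioning.* Fix $\varepsilon>0$. Let $V$ consist of the $M=O(1)$ columns $o_r$ with $|a_r-1|>\varepsilon$. Put $\mathbf V=I_2\otimes V$, and let $\Omega$ be the direct sum of the corresponding $\Omega(a_r)$. The entries of $V$ are $\lesssim n^{-1/2}$, because $o_r=\Gamma o_r/\gamma_r$.

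Lemma A.1 applies almost surely with $R=V^TV'$ and $b=b_*$, since the trace in its hypothesis is $\sum b_{rs}S_{rs}^2$. Its constants do not depend on $\varepsilon$.

Let $\mathcal G_O$ be the event that, for all $j$,
$$h(\mathbf x_j)\le\Lambda,\qquad|h(\mathbf x_j)-\lambda^O(\mathbf z_j)|\le n^{-1/4},\qquad|\mathbf V^T\mathbf z_j|\le(\log n)^C,$$
and that
$$\Big\|n^{-1}\sum_j\mathbf V^T\mathbf z_j\mathbf z_j^T\mathbf V-\Omega\Big\|_F\le n^{-1/4}.$$
A negligible event for one observation has $P_O$-probability at most $n^{-20}+e^{-2\Lambda}$. This takes care of the first three conditions.

For the last one, Taylor's formula under $P_O$ gives
$$V^T\zeta(\mathbf x)=V^T\zeta(\mathbf u)+\sqrt J\,V^T\Gamma\mathbf u+V^T\operatorname{diag}\{\zeta'(u_i)-\sqrt J\}\Gamma\mathbf u+O\Big(\big\{\textstyle\sum_i(\Gamma\mathbf u)_i^4\big\}^{1/2}\Big).$$
The last two terms are $\lesssim n^{-1/2}$ in $L^2$. Without them, $\mathbf V^T\mathbf z$ has covariance $\Omega$ and bounded fourth moments. Hence $P_O(\mathcal G_O)\to1$ uniformly.

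Decompose
$$\lambda^O(\mathbf z)=\lambda_{I-\Omega^{-1}}(\mathbf V^T\mathbf z)+\tfrac12\mathbf z^TN\mathbf z+\tfrac12\log\det(I-N),$$
where $N=\sum_{|a_r-1|\le\varepsilon}\{I-\Omega(a_r)^{-1}\}\otimes o_ro_r^T$. Thus $\|N\|\le C\varepsilon$ and $N\mathbf V=0$.

In $\lambda^O+\lambda^{O'}$, replace the two copies of $I-\Omega^{-1}$ by the matrices $A,A'$ of Lemma A.1. Call the resulting quadratic function $\tilde\lambda$. On $\mathcal G_O\cap\mathcal G_{O'}$, this changes the sum over $j$ by $O(n^{3/4})$, and each $\tilde\lambda(\mathbf z_j)$ is at most some $\tilde\Lambda\lesssim1$. Define $\tilde{\mathsf e}$ like $\mathsf e$, with $\tilde\Lambda\ge\Lambda$ in place of $\Lambda$. Then
$$G(O,O')\le e^{Cn^{3/4}}\big\{E_Q\,\tilde{\mathsf e}(\tilde\lambda(\mathbf z))\big\}^n.\tag{A.12}$$

*Replacement by Gaussian variables.* Following Lindeberg, replace the pairs $z_i=(x_i,\zeta(x_i))$ one at a time by standard normal pairs. The matrix of $\tilde\lambda$ has entries $\lesssim1/p$. Let $\mathbf z^0$ be the current vector with its $i$-th pair set to zero.

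By (A.3), outside an event of probability $e^{-3\tilde\Lambda}$, the gradient of $\tilde\lambda$ in $z_i$ at $\mathbf z^0$ is $\lesssim n^{-1/2}$, and $|z_i|\lesssim1$. The second-order Taylor expansion of $\tilde{\mathsf e}(\tilde\lambda)$ in $z_i$ then has remainder $\lesssim n^{-3/2}\tilde{\mathsf e}(\tilde\lambda(\mathbf z^0))$.

The two pairs have the same first and second moments. Each replacement therefore has relative error $\lesssim n^{-3/2}$, plus an additive error $O(e^{-\tilde\Lambda/2})$. For standard normal $\boldsymbol\xi\in\mathbb R^{2p}$ we conclude that
$$E_Q\,\tilde{\mathsf e}(\tilde\lambda(\mathbf z))\le(1+n^{-1/4})\max\{1,\ Ee^{\tilde\lambda(\boldsymbol\xi)}\}.\tag{A.13}$$

*The Gaussian integral.* In this paragraph, $c$ and $C$ do not depend on $\varepsilon$. Put $\mathbf W=[\mathbf V,\mathbf V']$, $\mathbf A=\mathbf W(A\oplus A')\mathbf W^T$ and $\mathbf N=N+N'$. Lemma A.1 gives $I-\mathbf A\ge cI$. Hence $(I-\mathbf A)^{-1}=I+\mathbf W\mathbf E\mathbf W^T$ with $\|\mathbf E\|_F\le C$. For small $\varepsilon$ the integral converges, and
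$$\frac{\det(I-\mathbf A-\mathbf N)}{\det(I-\mathbf A)\det(I-N)\det(I-N')}=\det(I-\mathbf E\mathbf L)\det(I-\Delta_0\Delta_0'),$$
where $\mathbf L=\mathbf W^T\mathbf N(I-\mathbf N)^{-1}\mathbf W$ and $\Delta_0=N(I-N)^{-1}$.

We use $|\log\det(I-B)|\le|\operatorname{tr}B|+\|B\|_F^2$, valid for $\|B\|\le1/2$. Since $N\mathbf V=N'\mathbf V'=0$, Lemma A.1 gives
$$Ee^{\tilde\lambda(\boldsymbol\xi)}\le\det(I-RR^T)^{-b_*/2}e^{C\mathcal R},\tag{A.14}$$
where
$$\mathcal R=|\operatorname{tr}\Delta_0\Delta_0'|+\|\Delta_0\Delta_0'\|_F^2+\|N'\mathbf V\|_F^2+\|N\mathbf V'\|_F^2+\|\mathbf V^TN'\mathbf V\|_F+\|\mathbf V'^TN\mathbf V'\|_F .$$

The first four terms are moduli of quadratic forms in $U=O^TO'$. Each of the last two is at most twice the maximum of boundedly many quadratic forms, by taking a net of the unit sphere of $2M\times2M$ matrices. All these forms have coefficient matrices of operator norm at most $C\varepsilon$. For fixed $\varepsilon$ their traces and Frobenius norms are bounded, because $\sum(a_r-1)$ and $\sum(a_r-1)^2$ are bounded. By (2.10), for any prescribed $C'$ we have $Ee^{C'n\mathcal R}=O(1)$ once $\varepsilon$ is small enough.

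Choose $\eta$ with $(1+\eta)^2\limsup b_*<y$, and then choose $\varepsilon$. Combining (A.12)–(A.14), Hölder's inequality and (2.9), we obtain
$$E[G^{1+\eta};\,O,O'\text{ regular}]\le e^{Cn^{3/4}}.\qquad∎$$
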